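# Beyond the Product of Errors: A Minimax Optimal Learner for Heterogeneous Long-Term Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous long-term treatment effects (HLTEs) are learned by linking a study that records treatments and surrogates to a second dataset that records surrogates and long-term outcomes. The error bound of Ma et al. (2026) for this task involves products of nuisance errors, so one poorly estimated nuisance can spoil it. We show that these products are not the statistical limit. Our **LT-F-learner** (long-term forecasting learner) keeps the orthogonal loss, but forecasts the nuisances one unit at a time so that their errors nearly cancel. We prove two results. (i) For any finite target class, each product can be replaced by the minimum of that product and two truncated entropy integrals. (ii) The new bound gives the exact minimax rate under polynomial entropy conditions on the HLTE and the nuisances. In particular, the oracle rate is attained when one nuisance in each of two pairs has entropy exponent at most two, however irregular the others are.

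## 1 Introduction

Many decisions concern outcomes that take years to appear. The surrogacy approach combines a short-term dataset, which lacks the outcome, with a historical dataset, which lacks the treatment [1, 2]. Ma et al. [3] introduced orthogonal learners for the resulting HLTE. Their main theorem bounds the estimation error by an oracle term plus second-order terms in the errors of six nuisance functions.

**Example.** In a job-training study, late earnings may depend on early earnings and covariates in a fairly regular way. Enrollment, and inclusion in the historical registry, may follow administrative rules that the analyst cannot model. The propensity and sampling scores then cannot be estimated consistently, and the bound of [3] does not tend to zero.

In this paper, we remove this obstacle. The bias of the orthogonal loss is an *inner product* of two nuisance errors, which can be small even if one error is large. We choose the nuisance values sequentially so that this inner product is small for all candidate HLTEs at once.

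Our **contributions** are: (1) We propose the LT-F-learner, which adds a forecasting step between the two stages of an orthogonal learner. (2) We prove an error bound that contains the product bound as a special case and can be polynomially smaller (Theorem 1). (3) We prove a lower bound (Theorem 2) and obtain the minimax rate under entropy conditions, without logarithmic gaps (Theorem 3).

## 2 Related work

**Orthogonal learners:** Product bounds are known for the R-learner [4], the DR-learner [5], and general orthogonal losses [6, 7]. The closest work is [3], whose setting and loss we use. For scalar targets, such bounds are optimal when nothing is known beyond the accuracy of the fitted nuisances [8, 9].

**Improving on the product for scalar targets:** Knowledge of a nuisance class helps. This appears in minimax balancing [10] and under approximate sparsity, where the sparser nuisance decides whether root-$n$ estimation is possible [11]. Gu et al. [12] and Hu and Simchi-Levi [13] give sharp results for generic classes in the partially linear model. We take from these works the idea of balancing one nuisance error against the class of the other.

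**Improving on the product for heterogeneous effects:** With a single dataset, sharp rates are known for Hölder classes [14, 15, 16]. Kim [17] obtains oracle rates without a propensity model when the outcome regressions lie in a reproducing kernel Hilbert space. These methods use the local or linear structure of the classes and require treatment and outcome to be observed together.

**Forecasting and calibration:** Our forecasting rule is a form of defensive forecasting [18], combined with exponential weights [19]. Multicalibration has been used to avoid propensity estimation under distribution shift [20], and sequentially updated nuisances appear in online one-step estimators [21].

**Research gap:** To our knowledge, no existing result improves on the product bound for HLTEs over general function classes or determines the best possible replacement.

## 3 Problem formulation

**Setup:** We observe $n\ge2$ independent copies of $Z=(X,S,R,(1-R)A,RY)$. Here $X$ denotes covariates, $S$ surrogates, $A\in\{0,1\}$ the treatment, and $Y\in[0,1]$ the long-term outcome. The indicator $R$ is $0$ in the short-term dataset and $1$ in the long-term dataset. Pilot estimates, marked by a tilde, come from an independent sample and are treated as fixed. Norms $\|\cdot\|_q$ refer to the law of $(S,X)$, except that $\|\cdot\|_\infty$ is the supremum norm.

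**Nuisance functions:** Let

$$
\begin{aligned}
\pi&=P(A=1\mid X,R=0), & \pi_s&=P(A=1\mid S,X,R=0),\\
\rho&=P(R=1\mid X), & \rho_s&=P(R=1\mid S,X),\\
\mu_a&=\mathbb E[h\mid A=a,X,R=0], & h&=\mathbb E[Y\mid S,X,R=1].
\end{aligned}
$$

We write $\pi_1=\pi$, $\pi_0=1-\pi$, $\pi_{s,1}=\pi_s$, and $\pi_{s,0}=1-\pi_s$.

**Causal estimand and identifiability:** The HLTE is $\tau^0=\mathbb E[Y(1)-Y(0)\mid X,R=0]$. We assume consistency, positivity, unconfoundedness, surrogacy, and comparability, as in [1, 3]. We use them only through the identity $\tau^0=\mu_1-\mu_0$.

**Assumption 1 (Overlap).** For some $\alpha\in(0,1/4]$ and known positive functions $\bar\pi_0,\bar\pi_1,\bar\rho$ of $x$,

$$
\bar\pi_a\le\pi_a\le\bar\pi_a/\alpha,\qquad \bar\rho\le\rho_s\le\bar\rho/\alpha,\qquad \rho\le1-\alpha .
$$

We call the case $\bar\pi_0=\bar\pi_1=\bar\rho=\alpha$ *strict overlap*. It is the setting of the error bound in [3], with the bounds on the sampling scores made explicit. Assumption 1 also allows arbitrarily low overlap whose order of magnitude is known. We set

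$$
w=\bar\pi_0\bar\pi_1\bar\rho,\qquad \omega=w^2,\qquad \|g\|_\omega^2=\mathbb E[\omega g^2].
$$

Under strict overlap, $\|\cdot\|_\omega$ is a constant multiple of $\|\cdot\|_2$.

## 4 The product bound for HLTE estimation

The learners of [3] insert the pilots into a weighted orthogonal loss. With $g_0$ the oracle minimizer and $R_g$ the second-stage excess risk, Theorem 5.3 of [3] states that

$$
\begin{aligned}
\|\hat g-g_0\|_2^2\lesssim{}& R_g+\|\tilde\mu-\mu\|_4^2\big(\|\tilde\pi-\pi\|_4^2+\|\tilde\rho-\rho\|_4^2\big)\\
&+\|\tilde h-h\|_4^2\big(\|\tilde\pi_s-\pi_s\|_4^2+\|\tilde\rho_s-\rho_s\|_4^2\big)+\|\tilde\pi-\pi\|_4^4+\|\tilde\rho-\rho\|_4^4 .
\end{aligned}\tag{1}
$$

**Why do we need a new learner?** Balancing methods adjust the weights without looking at the outcome noise. Here the surrogate is noise for $\mu_a$ but a regressor for $h$, so adjusting all weights jointly makes them depend on the noise. Moreover, the irregular nuisance may be an outcome regression, and the adjustment must serve a whole class of candidate HLTEs.

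## 5 Our LT-F-learner

**Main idea:** We process the units in order and fix each nuisance value before seeing the variables that it predicts. The noise therefore remains a martingale. We choose the values so that no test from a large family can predict the resulting residuals. The tests for each nuisance are built from candidate functions for its partner in the bias term.

**Overview:** Section 5.1 defines the learner, Section 5.2 discusses its inputs, and Section 5.3 states the guarantees.

### 5.1 Forecasting the nuisances

**Pairs and residuals:** Fix an arm $a$ and let $I=\mathbf 1(R=0,A=a)$. Define the $[0,1]$-valued functions

$$
u_a=\frac{\bar\pi_a}{\pi_a},\qquad v_a=\frac{\bar\rho\,(1-\rho_s)\,\pi_{s,a}}{\rho_s}.
$$

We call $(\mu_a,u_a)$ the *outer pair* and $(h,v_a)$ the *inner pair*. Put $\bar\kappa=\bar\rho\bar\pi_a$ for the outer pair and $\bar\kappa=\bar\rho$ for the inner pair. Forecasts $\hat\mu,\hat u,\hat h,\hat v\in[0,1]$ for one unit give the residuals

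$$
\begin{aligned}
\xi_\mu&=\bar\rho I(\hat h-\hat\mu)+R\hat v(Y-\hat h), & \xi_u&=\bar\rho\{\bar\pi_a(1-R)-I\hat u\},\\
\xi_h&=R(Y-\hat h), & \xi_v&=\bar\rho I-R\hat v .
\end{aligned}
$$

All four lie in $[-1,1]$.

**Libraries:** A *coded family* is a countable indexed family with lengths $\ell\ge1$ such that $\sum e^{-\ell}\le1$. An object built from several members gets the sum of their lengths. Taking a union of $k$ families adds $\log k$ to each length, and a singleton has length $1$.

For each $\eta\in\{\mu_a,u_a,h,v_a\}$, the user supplies a *library* $\mathcal F_\eta$. This is a coded family of $[0,1]$-valued functions with the same arguments as $\eta$. It contains a pilot $\tilde\eta$ of length $1$ and need not contain the truth.

**Tests:** A *multiplier* is a sequence $\phi\in[-2,2]^n$ whose $i$th entry is available before the pair is forecast for unit $i$. Let $\Phi$ be a coded family of multipliers. For a nuisance $\eta$ with partner $\eta'$, the coded family of tests $\Theta_\eta$ consists of the sequences

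- (T1) $\phi\,(\tilde\eta'-\hat\eta')$, for $\phi\in\Phi$;
- (T2) $\phi\,(f-f')/\|f-f'\|_\infty$, for $\phi\in\Phi$ and distinct $f,f'\in\mathcal F_{\eta'}$;
- (T3) $|\phi|\,(\tilde\eta-\hat\eta)$, for $\phi\in\Phi$;
- (T4) $\bar\kappa\,(f-\hat\eta)$, for $f\in\mathcal F_\eta$.

Functions are evaluated at the sample units, and products are entrywise.

**Forecasts:** Let $\Lambda=\{\pm2^k:k\in\mathbb Z,\ |k|\le\lceil\log_2n\rceil\}$, and let $[\cdot]$ denote clipping to $[-1,1]$. At unit $i$, define probabilities on $\Theta_\eta\times\Lambda$ and an aggregated test by

$$
q_i(\theta,\lambda)\propto\exp\Big\{-\ell(\theta)-\tfrac18\sum_{k<i}\big(\xi_{\eta,k}-[\lambda\theta_k]\big)^2\Big\},\qquad
F_{\eta,i}=\sum_{\theta,\lambda}q_i(\theta,\lambda)[\lambda\theta_i].
$$

Both $F_{\eta,i}$ and $F_{\eta',i}$ are continuous functions of the current forecasts. We choose these forecasts to solve

$$
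(\hat\eta_i,\hat\eta_i')=\operatorname{Proj}_{[0,1]^2}\big(\hat\eta_i+F_{\eta,i},\ \hat\eta'_i+F_{\eta',i}\big).\tag{2}
$$

A solution exists by Brouwer's theorem. We take the lexicographically smallest one, which is a measurable choice. Write $\Theta_\eta^+=\Theta_\eta\cup\{F_\eta\}$.

> **LT-F-learner.** Let $\mathcal G$ be a finite class of functions of $x$ with values in $[-1,1]$, such as a net of a larger class. Separately for each arm $a$, and for $i=1,\dots,n$:
>
> 1. Read $X_i$. Forecast the outer pair by (2), using $\Phi^{\rm out}=\{\bar\pi_{1-a}w(g-g'):g,g'\in\mathcal G\}$ with lengths $1+2\log|\mathcal G|$.
> 2. Read $S_i$. Forecast the inner pair by (2), using $\Phi^{\rm in}=\{\phi\hat u:\phi\in\Phi^{\rm out}\}\cup\Theta_\mu^+$.
> 3. Read the rest of $Z_i$ and record the residuals.
>
> Form the pseudo-outcomes
> $$\mathcal T=\sum_{a=0}^1(2a-1)\Big\{(1-R)\hat\mu_a+\frac{\hat u_a\,\xi_{\mu_a}}{\bar\pi_a\bar\rho}\Big\},$$
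> and return
> $$\hat g\in\arg\min_{g\in\mathcal G}\ \sum_{i=1}^n\omega(X_i)\big\{(1-R_i)g(X_i)^2-2\mathcal T_i\,g(X_i)\big\}.$$

The last step is the loss of [3] with a fixed weight function and with forecasts in place of pilots. We include $\Theta_\mu^+$ in $\Phi^{\rm in}$ because $\mu_a$ has no observed label, so its residual carries the bias of the inner pair.

### 5.2 Instantiations

- **Pilots only:** $\mathcal F_\eta=\{\tilde\eta\}$ needs no assumption on the nuisance classes.
- **One class:** For each $k\ge1$, add a $2^{-k}$-net $\mathcal N_k$ of the class in supremum norm, with lengths $k+1+\log|\mathcal N_k|$. The class need not be convex or smooth.
- **Many classes:** Add the nets of countably many classes, increasing the lengths for the $j$th class by $2\log(j+1)$. The learner then need not know which class is correct.

### 5.3 Theoretical benefits

We measure how well a library describes the true nuisance by

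$$
H_\eta(t)=\min\{\ell(f):f\in\mathcal F_\eta,\ \|f-\eta\|_\infty\le t\},\qquad
\epsilon_\eta^2=\min_{f\in\mathcal F_\eta}\Big\{\|f-\eta\|_2^2+\frac{\ell(f)}n\Big\},
$$

where $\min\emptyset=\infty$. The second quantity is an index of resolvability [22], and it is at most $\|\tilde\eta-\eta\|_2^2+1/n$. Define a truncated version of Dudley's entropy integral and the remainder of a pair:

$$
D_\eta(\epsilon)=\int_0^1\min\Big\{\epsilon,\sqrt{H_\eta(t)/n}\Big\}\,dt,
$$

$$
\mathcal R(\eta,\eta')=\min\Big\{\|\tilde\eta-\eta\|_4\|\tilde\eta'-\eta'\|_4,\ \ D_\eta(\epsilon_{\eta'}),\ \ D_{\eta'}(\epsilon_\eta)\Big\}.\tag{3}
$$

**Theorem 1 (Error bound).** *Let Assumption 1 hold. Let $g_0$ minimize $L(g)=\mathbb E[(1-R)\omega(g-\tau^0)^2]$ over a convex class of $[-1,1]$-valued functions that contains $\mathcal G$. In particular, $g_0=\tau^0$ is always allowed. Then*

$$
\mathbb E\|\hat g-g_0\|_\omega^2\le C_\alpha\Big[\min_{g\in\mathcal G}\{L(g)-L(g_0)\}+\frac{\log(n|\mathcal G|)}n+\sum_{a=0}^1\big\{\mathcal R(\mu_a,u_a)^2+\mathcal R(h,v_a)^2\big\}\Big],
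$$

*where $C_\alpha$ depends only on $\alpha$.*

**Comparison with (1):** The first two terms are the usual oracle rate and take the place of $R_g$. Under strict overlap, clip the pilot scores to their known ranges and plug them into $u_a$ and $v_a$. Then

$$
|\tilde u_a-u_a|\le|\tilde\pi-\pi|/\alpha,\qquad |\tilde v_a-v_a|\le|\tilde\pi_s-\pi_s|+|\tilde\rho_s-\rho_s|/\alpha .
$$

The first entry of (3) thus recovers the products in (1), whatever the libraries contain. The improvement comes from the other two entries.

The terms in $\rho$ and the fourth powers are absent for a simpler reason, namely that our weight is fixed. Our target $g_0$ agrees with that of [3] when the class contains $\tau^0$ or both weights are constant.

The next result shows that every scale of the integral is needed. Here $\mu=(\mu_0,\mu_1)$.

**Theorem 2 (Lower bound).** *Let $(\eta,\eta')$ be one of $(\mu,\pi)$, $(h,\pi_s)$, $(h,\rho_s)$, in either order. Let $t\in(0,1]$ and $\varepsilon\in[\sqrt{2/n},1]$. There is a family $\mathcal P$ of $\lceil e^{n\varepsilon^2}\rceil+1$ surrogacy models, with all four scores in $[1/4,3/4]$, such that:*

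1. *$\eta$ is within $t$ of a fixed function in supremum norm;*
2. *$\eta'$ is within $\varepsilon$ of a fixed function in $L_2$, and within $\max(\varepsilon,t)$ of it in supremum norm;*
3. *there are at most two possibilities for $\tau^0$ and for each other nuisance;*
4. *for a universal $c>0$, every estimator satisfies $\max_{P\in\mathcal P}\mathbb E_P\|\hat g-\tau^0\|_2^2\ge c\,t^2\varepsilon^2$.*

*If $t\le\varepsilon$, both possible HLTEs are constant functions.*

Given a nonincreasing profile $H\ge2$ and an accuracy $\epsilon\in[\sqrt{2/n},1]$, take $\varepsilon(t)=\min\{\epsilon,\sqrt{H(t)/n}\}$. Since $\int_0^1\varepsilon(t)\,dt\le1/n+\log n\cdot\sup_t t\,\varepsilon(t)$, the integral in (3) is sharp up to a logarithmic factor for every profile.

For polynomial profiles, the logarithm disappears. Suppose that $\tau^0,\mu_a,\pi,h,\pi_s,\rho_s$ belong to known classes $\mathcal C_j$ whose covering numbers satisfy

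$$
\log N(t,\mathcal C_j,\|\cdot\|_\infty)\le2t^{-p_j},\qquad 0<t\le1,\quad j\in\{\tau,\mu,\pi,h,\pi_s,\rho_s\}.\tag{4}
$$

Here $p_j\in(0,\infty]$, and $p_j=\infty$ means that no restriction is imposed. We take $p_\tau<\infty$ and, since $\tau^0=\mu_1-\mu_0$, also $p_\tau\le p_\mu$. Define the symmetric function

$$
\gamma(p,q)=\frac{p+q}{\min(p,q)\,\{2+\max(p,q)\}},\qquad \gamma(p,\infty)=\frac1p .
$$

**Theorem 3 (Minimax rate).** *As $n\to\infty$,*

$$
\sup_{(\mathcal C_j)}\ \inf_{\hat g}\ \sup_P\ \mathbb E_P\|\hat g-\tau^0\|_2^2\ \asymp\ n^{-\frac2{2+p_\tau}}+n^{-2\gamma(p_\mu,\,p_\pi)}+n^{-2\gamma(p_h,\,\max(p_{\pi_s},p_{\rho_s}))}.
$$

*The outer supremum runs over all classes satisfying (4), on any covariate and surrogate spaces. The inner supremum runs over all laws with strict overlap whose functions lie in these classes. The constants depend only on $\alpha$ and the exponents. The LT-F-learner attains this rate.*

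*Proof.* See Appendices A, B, and C for Theorems 1, 2, and 3, respectively. ∎

**Size of the gain:** The optimal regression rate for exponent $p$ is $n^{-1/(2+p)}$. Inserting such rates into (1) gives $\frac1{2+p}+\frac1{2+q}$ in place of $\gamma(p,q)$. For $p<q<\infty$,

$$
\gamma(p,q)-\frac1{2+p}-\frac1{2+q}=\frac{2(q-p)}{p(2+p)(2+q)}>0 .
$$

For example, let $p_\tau=1$ and $p_\mu=p_h=3$, and let all scores have exponent $18$. The products in (1) are then of order $n^{-1/2}$, and the fourth powers are of order $n^{-1/5}$. Our learner attains the oracle rate $n^{-2/3}$.

If the scores are unrestricted apart from strict overlap, the minimax rate equals the oracle rate exactly when $\max(p_\mu,p_h)\le p_\tau+2$.

**Conclusion:** Products of nuisance errors can be replaced by truncated entropy integrals, and these give the minimax rate under (4). Optimality is in the worst case over classes, and particular classes may admit faster rates. The learner sums over its libraries, so we make no claim of computational efficiency and report no experiments. We also do not claim that $\omega$ is the best weight under low overlap.

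## Appendix A: Proof of the error bound

### A.1 Calibrated sequences

We may assume $n\ge9$, since the loss is bounded. Constants in $\lesssim$ depend only on $\alpha$, and each lemma is applied a bounded number of times. For sequences, write

$$
\langle x,y\rangle_n=\frac1n\sum_i x_iy_i,\qquad \|x\|_n^2=\langle x,x\rangle_n,\qquad \|x\|_*=\|x\|_n+\frac1n .
$$

Let $r_0=\sqrt{\log n/n}$. For a possibly random $r\ge r_0$, call a sequence $y$ **$r$-calibrated** against a coded family $\Phi$ of sequences in $[-2,2]^n$ if

$$
|\langle\phi,y\rangle_n|\lesssim\|\phi\|_*\Big(r+\sqrt{\ell(\phi)/n}\Big)\qquad\text{for all }\phi\in\Phi .
$$

This property is preserved under sums and under changing all lengths by a bounded amount.

**Lemma A.1.** *Suppose $|y_i|\lesssim1$ and $\lambda\langle\phi,y\rangle_n\lesssim\lambda^2\|\phi\|_n^2+r^2+\ell(\phi)/n$ for all $\phi\in\Phi$ and $\lambda\in\Lambda$. Then $y$ is $r$-calibrated against $\Phi$.*

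*Proof.* Put $z=r+\sqrt{\ell(\phi)/n}$. If $z>1$, use Cauchy–Schwarz. Otherwise $z/\|\phi\|_*\in[1/n,n]$. Choose $\lambda\in\Lambda$ with the sign of $\langle\phi,y\rangle_n$ and with $|\lambda|$ within a factor two of this ratio, and divide by $|\lambda|$. ∎

**Lemma A.2.** *Let $(\mathcal A_i)$ be a filtration. Suppose $y_i$ is $\mathcal A_{i+1}$-measurable, $|y_i|\le4$, and $\mathbb E[y_i\mid\mathcal A_i]=0$. Suppose $\phi_i$ is $\mathcal A_i$-measurable for every $\phi\in\Phi$. Then, with probability at least $1-1/n$, $y$ is $r_0$-calibrated against $\Phi$.*

*Proof.* Hoeffding's lemma, applied conditionally, gives $\mathbb E\exp\sum_i(\lambda\phi_iy_i-8\lambda^2\phi_i^2)\le1$. By Markov's inequality,

$$
\lambda\langle\phi,y\rangle_n\le8\lambda^2\|\phi\|_n^2+\frac{\ell(\phi)+\log(n|\Lambda|)}n
$$

fails with probability at most $e^{-\ell(\phi)}/(n|\Lambda|)$. Sum over $(\phi,\lambda)$ and apply Lemma A.1. ∎

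### A.2 The forecast errors are calibrated

Fix an arm and drop its index from $\mu,u,v$. Let $\delta_\eta=\eta-\hat\eta$ be the sequence of forecast errors. For the outer and inner pair, respectively, define

$$
\kappa^{\rm out}=\bar\rho(1-\rho)\pi_a,\qquad \kappa^{\rm in}=\rho_s .
$$

In both cases, $0\le\kappa\le1$ and $\alpha\bar\kappa\le\kappa\le\bar\kappa/\alpha$. The next two lemmas are deterministic and apply to either pair.

**Lemma A.3.** *If $e=\xi_\eta-\kappa\delta_\eta$ is $r$-calibrated against $\Theta_\eta^+$, then $\kappa\delta_\eta$ is $r$-calibrated against $\Theta_\eta$.*

*Proof.* Drop the subscript $\eta$ and set

$$
W_i=\frac1{|\Lambda|}\sum_{\theta,\lambda}\exp\Big\{-\ell(\theta)-\tfrac18\sum_{k\le i}(\xi_k-[\lambda\theta_k])^2\Big\}.
$$

The map $z\mapsto e^{-(\xi_i-z)^2/8}$ is concave on $[-1,1]$. Hence $W_i\le W_{i-1}e^{-(\xi_i-F_i)^2/8}$, and $W_0\le1$. Bound $W_n$ from below by one summand, and note that clipping does not increase the distance to $\xi_k$. Taking logarithms and expanding the squares gives

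$$
2\lambda\langle\theta,\xi\rangle_n-\lambda^2\|\theta\|_n^2\le2\langle F,\xi\rangle_n-\|F\|_n^2+\frac{8\{\ell(\theta)+\log|\Lambda|\}}n.\tag{5}
$$

By (2), $F_i>0$ forces $\hat\eta_i=1$, and $F_i<0$ forces $\hat\eta_i=0$. Thus $F_i\kappa_i\delta_i\le0$ for every $i$, and

$$
2\langle F,\xi\rangle_n-\|F\|_n^2\le2\langle F,e\rangle_n-\|F\|_n^2\le Cr\|F\|_*-\|F\|_n^2\lesssim r^2 .
$$

By (5) and Lemma A.1, $\xi$ is $r$-calibrated against $\Theta$. So is $\kappa\delta=\xi-e$. ∎

### A.3 The product of the errors is calibrated

Let $\epsilon_{\eta,n}$ and $\mathcal R_n$ be defined like $\epsilon_\eta$ and $\mathcal R$, with the empirical norms $\|\cdot\|_n$ and $\|\cdot\|_{4,n}$ in place of $\|\cdot\|_2$ and $\|\cdot\|_4$.

**Lemma A.4.** *Let the tests for a pair $(\eta,\eta')$ be built from $\Phi$. Suppose $\kappa\delta_\eta$ and $\kappa\delta_{\eta'}$ are $r$-calibrated against $\Theta_\eta$ and $\Theta_{\eta'}$, respectively. Then $\kappa\delta_\eta\delta_{\eta'}$ is $\{r+\mathcal R_n(\eta,\eta')\}$-calibrated against $\Phi$.*

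*Proof.* Write $\delta=\delta_\eta$, $\delta'=\delta_{\eta'}$, and $\epsilon'=\epsilon_{\eta',n}$. Fix $\phi\in\Phi$ and put $z=r+\sqrt{\ell(\phi)/n}$.

*Step 1 (Accuracy).* Let $f$ attain the minimum that defines $\epsilon'$, and let $B=\|\bar\kappa\delta'\|_n$. The corresponding test (T4) in $\Theta_{\eta'}$ is $\theta=\bar\kappa\delta'-\bar\kappa(\eta'-f)$. Therefore

$$
\alpha B^2-\epsilon'B/\alpha\le\langle\theta,\kappa\delta'\rangle_n\lesssim(B+\epsilon'+1/n)(r+\epsilon').
$$

Solving for $B$ yields

$$
\|\kappa\delta'\|_n\le B/\alpha\lesssim r+\epsilon'.\tag{6}
$$

*Step 2 (Entropy integrals).* Let $t_k=2^{-k}$, and let $m$ be the largest integer $k\ge0$ with $H_\eta(t_k)\le n\epsilon'^2$. The value $k=0$ qualifies because $H_\eta(1)=1\le n\epsilon'^2$. Suppose first that $m$ is finite.

Put $f_0=\tilde\eta$. For $1\le k\le m$, choose $f_k\in\mathcal F_\eta$ with $\|f_k-\eta\|_\infty\le t_k$ and $\ell(f_k)=H_\eta(t_k)$. Then

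$$
\delta=(\tilde\eta-\hat\eta)+\sum_{k=1}^m(f_k-f_{k-1})+(\eta-f_m),\qquad \|f_k-f_{k-1}\|_\infty\le3t_k .
$$

Multiply by $\phi$ and take the inner product with $\kappa\delta'$. Use the test (T1) in $\Theta_{\eta'}$ for the first term, the tests (T2) for the sum, and Cauchy–Schwarz with (6) for the last term. This gives

$$
|\langle\phi,\kappa\delta\delta'\rangle_n|\lesssim\|\phi\|_*\Big\{z+\sum_{k=1}^mt_k\Big(z+\sqrt{H_\eta(t_k)/n}\Big)+t_m(r+\epsilon')\Big\}.
$$

The integrand of $D_\eta(\epsilon')$ is at least $\sqrt{H_\eta(t_k)/n}$ on $(t_{k+1},t_k]$ for $k\le m$, and it equals $\epsilon'$ on $(0,t_{m+1}]$. Hence

$$
|\langle\phi,\kappa\delta\delta'\rangle_n|\lesssim\|\phi\|_*\{z+D_\eta(\epsilon')\}.
$$

If every $k$ qualifies, use the same decomposition and let $m\to\infty$. Exchanging $\eta$ and $\eta'$ gives the bound with $D_{\eta'}(\epsilon_{\eta,n})$.

*Step 3 (Product of pilot errors).* Let $d=\eta-\tilde\eta$ and $d'=\eta'-\tilde\eta'$. By symmetry, assume $\|d\|_{4,n}\le\|d'\|_{4,n}$. The test (T3) in $\Theta_{\eta'}$ equals $|\phi|(\delta'-d')$, and $\delta'^2\le d'^2+2\delta'(\delta'-d')$. It follows that

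$$
\langle|\phi|\kappa,\delta'^2\rangle_n\lesssim\|\phi\|_*\big(\|d'\|_{4,n}^2+z\big).
$$

Also $\langle|\phi|\kappa,d^2\rangle_n\le\|\phi\|_*\|d\|_{4,n}^2$. Write $\delta=(\tilde\eta-\hat\eta)+d$. Apply (T1) to the first part, and Cauchy–Schwarz with weights $|\phi|\kappa$ to the second:

$$
|\langle\phi,\kappa\delta\delta'\rangle_n|\lesssim\|\phi\|_*\Big\{z+\|d\|_{4,n}\big(\|d'\|_{4,n}+\sqrt z\big)\Big\}\lesssim\|\phi\|_*\big\{z+\|d\|_{4,n}\|d'\|_{4,n}\big\}.
$$

The last inequality uses $\|d\|_{4,n}\sqrt z\le\|d\|_{4,n}^2+z$. Taking the smallest of the three bounds proves the lemma. ∎

### A.4 Proof of Theorem 1

*Step 1 (Conditional means).* Fix an arm and define

$$
\mathcal A_i^{\rm out}=\sigma(Z_1,\dots,Z_{i-1},X_i),\qquad \mathcal A_i^{\rm in}=\sigma(Z_1,\dots,Z_{i-1},X_i,S_i).
$$

The forecasts and tests of each pair at unit $i$ are measurable with respect to the corresponding $\sigma$-field. We suppress $i$ from now on. Since $\mathbb E[\bar\rho I\mid S,X]=\rho_sv$,

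$$
\mathbb E[\xi_h\mid\mathcal A^{\rm in}]=\rho_s\delta_h,\qquad \mathbb E[\xi_v\mid\mathcal A^{\rm in}]=\rho_s\delta_v.\tag{7}
$$

Let $\beta=\rho_s\delta_h\delta_v$, and write

$$
\xi_\mu=\bar\rho I(h-\hat\mu)-\bar\rho I\delta_h+R\hat v(Y-\hat h).
$$

Given $\mathcal A^{\rm in}$, the last two terms have total mean $-\rho_sv\delta_h+\rho_s\hat v\delta_h=-\beta$. Given $\mathcal A^{\rm out}$, the first term has mean $\kappa^{\rm out}\delta_\mu$. Moreover, $\bar\rho\bar\pi_a(1-\rho)=\kappa^{\rm out}u$. Therefore

$$
\mathbb E[\xi_\mu+\beta\mid\mathcal A^{\rm out}]=\kappa^{\rm out}\delta_\mu,\qquad \mathbb E[\xi_u\mid\mathcal A^{\rm out}]=\kappa^{\rm out}\delta_u.\tag{8}
$$

Define $G_a=\hat u\xi_\mu-\bar\rho\bar\pi_a(1-R)\delta_\mu$. By (8),

$$
\mathbb E\big[G_a+\hat u\beta+\kappa^{\rm out}\delta_\mu\delta_u\mid\mathcal A^{\rm out}\big]=\kappa^{\rm out}\delta_\mu(\hat u-u+\delta_u)=0.\tag{9}
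$$

Equations (7)–(9) give five martingale difference sequences per arm, each bounded by $4$. Apply Lemma A.2 to them with the families $\Theta_h^+,\Theta_v^+,\Theta_\mu^+,\Theta_u^+,\Phi^{\rm out}$, respectively. We work on the event, of probability at least $1-10/n$, that all ten conclusions hold.

*Step 2 (Inner pair).* By (7) and Lemma A.3, $\rho_s\delta_h$ and $\rho_s\delta_v$ are $r_0$-calibrated against their tests. By Lemma A.4, $\beta$ is $r_1$-calibrated against $\Phi^{\rm in}$, where $r_1=r_0+\mathcal R_n(h,v_a)$.

*Step 3 (Outer pair).* Since $\Theta_\mu^+\subset\Phi^{\rm in}$, the sequence

$$
\xi_\mu-\kappa^{\rm out}\delta_\mu=(\xi_\mu+\beta-\kappa^{\rm out}\delta_\mu)-\beta
$$

is $r_1$-calibrated against $\Theta_\mu^+$. By Step 1, $\xi_u-\kappa^{\rm out}\delta_u$ is $r_1$-calibrated against $\Theta_u^+$. Lemmas A.3 and A.4 show that $\kappa^{\rm out}\delta_\mu\delta_u$ is $r_2$-calibrated against $\Phi^{\rm out}$, where $r_2=r_1+\mathcal R_n(\mu_a,u_a)$.

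The same holds for $\hat u\beta$, because $\phi\hat u\in\Phi^{\rm in}$ and $\|\phi\hat u\|_*\le\|\phi\|_*$ for $\phi\in\Phi^{\rm out}$. By (9), it also holds for $G_a$.

Now let

$$
U=w\{\mathcal T-(1-R)\tau^0\}=\bar\pi_0G_1-\bar\pi_1G_0,\qquad \nu^2=\frac{\log(n|\mathcal G|)}n,
$$

and $\bar r=\nu+\sum_a\{\mathcal R_n(\mu_a,u_a)+\mathcal R_n(h,v_a)\}$. Combining the two arms gives

$$
|\langle w(g-g'),U\rangle_n|\lesssim\|w(g-g')\|_*\,\bar r\qquad\text{for all }g,g'\in\mathcal G.\tag{10}
$$

*Step 4 (Second stage).* Let $\mathcal E(g)=L(g)-L(g_0)$. The first-order condition for $g_0$ implies, for $g\in\mathcal G$,

$$
\mathcal E(g)\ge\mathbb E[(1-R)\omega(g-g_0)^2]\ge\alpha\|g-g_0\|_\omega^2.\tag{11}
$$

Let $\mathcal E_n(g)$ be the sample mean of $(1-R)\omega\{(g-\tau^0)^2-(g_0-\tau^0)^2\}$. This variable is bounded by $4$, and by (11) its second moment is at most $16\,\mathcal E(g)$. The variable $\omega(g-g_0)^2$ lies in $[0,4]$ and has mean at most $\mathcal E(g)/\alpha$. By Bernstein's inequality and a union bound, with probability at least $1-3/n$, every $g\in\mathcal G$ satisfies

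$$
|\mathcal E_n(g)-\mathcal E(g)|\le\tfrac12\mathcal E(g)+C\nu^2,\qquad \|w(g-g_0)\|_n^2\lesssim\mathcal E(g)+\nu^2.\tag{12}
$$

Up to a term free of $g$, the empirical loss divided by $n$ equals $\mathcal E_n(g)-2\langle wg,U\rangle_n$. Let $g^*$ minimize $\mathcal E$ over $\mathcal G$. Comparing $\hat g$ with $g^*$, and using (10) and (12), we get

$$
\mathcal E(\hat g)\lesssim\mathcal E(g^*)+\nu^2+\bar r\big\{\mathcal E(\hat g)+\mathcal E(g^*)+\nu^2\big\}^{1/2}.
$$

Thus $\mathcal E(\hat g)\lesssim\mathcal E(g^*)+\bar r^2$ with probability at least $1-13/n$. On the remaining event, $\mathcal E(\hat g)\le4$.

*Step 5 (Expectations).* For pilot errors $d,d'$, Cauchy–Schwarz gives

$$
\mathbb E\big[\|d\|_{4,n}^2\|d'\|_{4,n}^2\big]\le\|d\|_4^2\|d'\|_4^2 .
$$

Furthermore, $\mathbb E\epsilon_{\eta',n}^2\le\epsilon_{\eta'}^2$ and $D_\eta(\epsilon_{\eta',n})\le\max(1,\epsilon_{\eta',n}/\epsilon_{\eta'})\,D_\eta(\epsilon_{\eta'})$. Hence $\mathbb E\mathcal R_n^2\le2\mathcal R^2$ for each pair. Taking expectations in Step 4 and using (11) proves the theorem. ∎

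## Appendix B: Proof of the lower bound

We perturb two nuisances with a common sign, as in [23], and hide the sign pattern among many orthogonal ones, as in lower bounds for sparse models [11].

*Step 1 (Conditional laws).* Let $X$ be uniform on $[0,1]$, let $S\in\{-1,1\}^2$, and let $Y$ be binary. The law of $Z$ given $X$ is determined by the law of $S$ and by $\rho_s,\pi_s,h$.

Every such law with positivity arises from a surrogacy model. For $R=0$, draw $S(a)$ from the law of $S$ in arm $a$, and draw $Y(a)$ as a Bernoulli variable with mean $h(S(a),X)$, independently of $A$ given $X$. For $R=1$, let the potential surrogates and outcomes not depend on $a$. Bayes' rule gives

$$
\tau^0=\frac{\operatorname{Cov}(\pi_s,h\mid X,R=0)}{\pi(1-\pi)},\qquad \mu_a=\mathbb E[h\mid X,R=0]+(a-\pi)\tau^0.\tag{13}
$$

For $b,d\in[0,1/4]$ and $\sigma=\pm1$, define the conditional law $K^\sigma$ by the row for the chosen pair.

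| Pair | $4P(S=s\mid X)$ | $\rho_s$ | $\pi_s$ | $h$ |
|---|---|---|---|---|
| $(\mu,\pi)$ | $1+\sigma(bs_1+ds_2)$ | $\frac12$ | $\frac12+\frac{s_1}4$ | $\frac12+\frac{s_2}4$ |
| $(h,\pi_s)$ | $1$ | $\frac12$ | $\frac12+\frac{\sigma bs_1}4$ | $\frac12+\frac{\sigma ds_1}4$ |
| $(h,\rho_s)$ | $1$ | $\frac{1-\sigma bs_1s_2}2$ | $\frac12+\frac{s_1}4$ | $\frac12+\frac{\sigma ds_2}4$ |

Let $K^{\rm base}$ be the law with $b=d=0$, and let $K^0=(K^++K^-)/2$. Using (13), we find the following.

- **First row.** Under $K^\sigma$, we have $\pi=\frac12+\sigma b/4$, $\tau^0=-bd/(4-b^2)$, and $|\mu_a-\frac12|\le d$. Also $K^0=K^{\rm base}$, with $\tau^0=0$.
- **Second row.** Under $K^\sigma$, we have $\tau^0=bd/4$. Since $A$ and $Y$ are never observed together, $K^0=K^{\rm base}$, with $\tau^0=0$.
- **Third row.** Under $K^\sigma$, we have $\tau^0=bd/4$. Under $K^0$, we have $\rho_s=\frac12$, $h=\frac12-bds_1/4$, and $\tau^0=-bd/4$.

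In all rows $\rho=\frac12$. In the last two rows, $\pi=\frac12$ and $\mu_a=\frac12+(a-\frac12)\tau^0$.

Thus $\tau^0$ does not depend on $\sigma$, and its values under $K^\sigma$ and $K^0$ differ by at least $bd/4$. The outcome nuisance of the pair stays within $d$ of its base value, and the score stays within $b$.

All sixteen observable cells have $K^0$-probability bounded below by a universal constant. Their $K^\sigma$-probabilities are polynomials in $\sigma b$ and $\sigma d$. Hence

$$
dK^\sigma/dK^0=1+\sigma\zeta,\qquad \mathbb E_{K^0}\zeta=0,\qquad |\zeta|\le C(b+d).
$$

*Step 2 (The family).* Let $m=\min(1,\varepsilon^2/t^2)$, $M=n\varepsilon^2\ge2$, and $N=\lceil e^M\rceil$. Among the amplitudes $b$ and $d$, set the one belonging to $\eta$ to $c_0t$ and the other to $c_0\max(\varepsilon,t)$. Here $c_0\le1/4$ is a small universal constant.

Let $\sigma_1,\dots,\sigma_N$ be orthogonal $\pm1$-valued functions on $[0,m)$, such as rescaled Rademacher functions. On $[0,m)$, the law $P_j$ uses $K^{\sigma_j(x)}$ and the law $P_0$ uses $K^0$. Elsewhere, all laws use $K^{\rm base}$. Since $m\max(\varepsilon,t)^2=\varepsilon^2$, properties 1–3 follow from Step 1. If $t\le\varepsilon$, then $m=1$ and the HLTEs are constant.

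*Step 3 (Indistinguishability).* Let $\bar P=N^{-1}\sum_{j=1}^NP_j^{\otimes n}$. Orthogonality of the $\sigma_j$ gives

$$
\chi^2(\bar P\,\|\,P_0^{\otimes n})=\frac{(1+m\,\mathbb E_{K^0}\zeta^2)^n-1}N\le\frac{e^{4C^2c_0^2M}}N\le1
$$

for small $c_0$. The total variation distance is therefore at most $1/2$. The two possible HLTEs are at $L_2$ distance at least $\sqrt m\,bd/4=c_0^2t\varepsilon/4$. By Le Cam's two-point argument, any estimator errs by half this distance with probability at least $1/4$ under some member of the family. This proves property 4. ∎

## Appendix C: Proof of the minimax rate

Constants may now depend on the exponents.

**Upper bound.** Let $\mathcal G$ be a minimal net of $\mathcal C_\tau$ of radius $n^{-1/(2+p_\tau)}$, clipped to $[-1,1]$, and take $g_0=\tau^0$. The first two terms in Theorem 1 are then $O(n^{-2/(2+p_\tau)})$.

Under strict overlap, $u_a$ is a Lipschitz function of $\pi$, and $v_a$ is a Lipschitz function of $(\pi_s,\rho_s)$. Their classes thus have entropy exponents $p_\pi$ and $\max(p_{\pi_s},p_{\rho_s})$. Use the pilot $1/2$ for every nuisance, and add the nets of Section 5.2 whenever the exponent is finite. A nuisance with exponent $p$ then has

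$$
H_\eta(t)\lesssim t^{-p},\qquad \epsilon_\eta\lesssim n^{-1/(2+p)},
$$

where only the second bound is asserted for $p=\infty$.

Consider a pair $(\eta,\eta')$ with exponents $p\le q$, and put

$$
\varepsilon=n^{-1/(2+q)},\qquad t_*=(n\varepsilon^2)^{-1/p},\qquad\text{so that}\qquad t_*\varepsilon=n^{-\gamma(p,q)}.\tag{14}
$$

If $2<p<\infty$, then

$$
D_\eta(\epsilon_{\eta'})\lesssim t_*\varepsilon+n^{-1/2}\int_{t_*}^1t^{-p/2}\,dt\lesssim t_*\varepsilon+n^{-1/2}t_*^{1-p/2}=2n^{-\gamma(p,q)}.
$$

If $p\le2$, splitting the integral at $1/n$ gives $D_\eta(\epsilon_{\eta'})\lesssim\log n/\sqrt n$. Its square is dominated by $n^{-2/(2+p_\tau)}$. If $p=\infty$, then $\gamma=0$ and the bound is trivial. Theorem 1 now gives the claimed rate.

**Lower bound for the nuisance terms.** Take any of the three pairs in Theorem 2, ordered so that its exponents satisfy $p\le q$. Apply that theorem with $\varepsilon$ and $t=t_*$ from (14). Then $t_*\le\varepsilon$, and $M=n\varepsilon^2\ge2$ for large $n$. Let each class consist of the functions that occur in the resulting family.

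The classes of $\eta$ and $\eta'$ have at most $2(N+1)\le e^{2M}$ elements. They are covered by a single ball of radius $t_*$ and $\varepsilon$, respectively. For finite exponents, $M=t_*^{-p}=\varepsilon^{-q}$, so both classes satisfy (4). Infinite exponents impose no condition. Every other class has at most four elements and also satisfies (4).

Theorem 2 gives a risk of at least $c\,n^{-2\gamma(p,q)}$. Using all three pairs yields both nuisance terms.

**Lower bound for the oracle term.** In the first row of the table, replace the law of $S$ by

$$
4P(S=s\mid X=x)=1+b\,\sigma_j(x)s_1s_2,\qquad j=1,\dots,N.
$$

Here the $\sigma_j$ are orthogonal signs on $[0,1]$, $M=n^{p_\tau/(2+p_\tau)}$, $N=\lceil e^M\rceil$, and $b=c_0n^{-1/(2+p_\tau)}$. By (13), $\tau^0=b\sigma_j/4$ and $\mu_a=\frac12+(a-\frac12)\tau^0$. All other nuisances are fixed.

For large $n$, the classes of $\tau^0$ and $\mu$ have at most $e^{2M}$ elements and radius at most $b$. Since $M\le b^{-p_\tau}$ and $p_\tau\le p_\mu$, they satisfy (4).

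The $N$ HLTEs have pairwise distance $\sqrt2\,b/4$. Each sample law has Kullback–Leibler divergence at most $nb^2=c_0^2M$ from the law with $b=0$. For small $c_0$ and large $n$, Fano's inequality gives a risk of order at least $b^2\asymp n^{-2/(2+p_\tau)}$.

The largest of the three terms is at least one third of their sum, which completes the proof. ∎
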